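# The Amplification Exponent of Overloaded Dynamical Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite amount of inflow to an otherwise unforced dynamical flow network produces a bounded state. We ask whether a finite amount of *extra* inflow still has a bounded effect when the network is overloaded by a constant inflow. For perfectly mixed multi-commodity flows it need not, and we quantify how fast the effect can grow. Suppose that the routing is inflow and outflow connected and that the flow functions saturate exponentially fast. Then every trajectory has the form $gt+O(t^\alpha)$, where $g$ and $\alpha<1/2$ do not depend on the initial state. If routes have at most $d$ links and leave at most a fraction $\ell$ of their flow in the queues, the worst-case exponent is $\max\{0,\,1/2-2/(d\ell)\}$, up to an error between $-\ell/2$ and $2/d$. It is zero when $(d+4)\ell\le4$ and positive when $d\ell>4$. For proportionally fair networks in which the unused share of service decreases at least as fast as the inverse of the mass, including signalized networks described by differential inclusions, we prove the sharp bound $gt+O(\sqrt t)$.

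**Index Terms:** dynamical flow networks, integral input-to-state stability, multi-commodity flows, overload

## I. Introduction

Road networks and queuing systems often have to operate for long periods with more demand than they can serve. The queues then grow, and boundedness is no longer a useful requirement. One would still like the growth to be predictable. In particular, a few additional vehicles should not make a large difference to the queues much later.

Nilsson and Coogan [1] showed that a broad class of dynamical flow networks, including networks with cycles and several commodities, are Strong integral Input-to-State Stable (Strong iISS). Inflows below a threshold give a bounded state, and for all inflows the state is bounded in terms of its initial value and the integral of the inflow. Both estimates measure the distance to the empty network. Under overload, the natural reference is instead a diverging trajectory. This leads to the question of the present paper: *does a disturbance with finite integral have a bounded effect on that trajectory, and if not, how much can it be amplified?*

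For one commodity with non-decreasing, link-wise flow functions, the dynamics is monotone and non-expansive in $\ell_1$ [2], so an extra mass $\mu$ never changes the state by more than $\mu$. Monotonicity is lost with several commodities [3], and the recent contraction results in [4] concern the free-flow region. Entropy functions give convergence up to critical load for proportional processor sharing [5] and proportional fairness [6], [7], and below capacity for proportional signal control [8]. Under overload, steady flows are unique for reentrant lines with equal service rates [9], and linear growth rates have been studied for bandwidth-sharing and switched networks [10], [11]. To our knowledge, the worst-case order of the deviation from linear growth has not been determined.

We show that the effect of an arbitrarily small extra mass can grow like $t^\alpha$ for any $\alpha<1/2$, even if the overload is arbitrarily slight. For the exponentially saturating flow functions of [1, Sec. V-B], the exponent $1/2$ is never reached. The worst case is governed by the product of the route length $d$ and the fraction $\ell$ of a route's flow that stays in the queues. Polynomial amplification sets in at $d\ell\approx4$, and beyond that point the exponent is approximately $1/2-2/(d\ell)$.

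Our Lyapunov function is the entropy of Bramson [5] and Massoulié [6], centered at the flows of the overloaded network. The exponent comes from comparing this entropy with its dissipation through a discrete Hardy-type inequality along the routes. A ring network shows that the comparison is asymptotically exact.

After fixing notation, we describe the model in Section II. Section III contains an iISS-type estimate under overload and the upper and lower bounds on the exponent. Section IV treats proportional allocation and differential inclusions, Section V gives examples, and Section VI lists open questions.

### A. Notation

We write $\|\cdot\|$ for the $\ell_1$ norm, and vector inequalities hold element-wise. For $a,b\ge0$, let
$$D(a\|b)=a\log(a/b)-a+b,$$
with $D(0\|b)=b$ and $0\log0=0$. We use the elementary bounds
$$\frac{(a-b)^2}{2\max\{a,b\}}\le D(a\|b)\le\frac{(a-b)^2}{b},$$
and that $D(a\|b)=(\frac12+o(1))(a-b)^2$ as $a,b\to1$. The letter $C$ denotes a positive constant that may change between occurrences.

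## II. Model

Finitely many commodities share a directed multigraph with link set $\mathcal E$. A *class* is a pair consisting of a link and a commodity that uses it. Let $\mathcal I$ be the set of classes and $\mathcal I_e$ the set of classes on link $e$. The state $x\in\mathbb R_+^{\mathcal I}$ holds the masses of the classes, and $X_e=\sum_{i\in\mathcal I_e}x_i$.

The routing matrices of the commodities form one substochastic matrix $R$ indexed by $\mathcal I$. A fraction $R_{ji}$ of the outflow of class $j$ moves to class $i$, and a fraction $o_j=1-\sum_iR_{ji}$ leaves the network. With perfect mixing, as in [1, Sec. V-B], the dynamics is
$$\dot x=\lambda-(I-R^T)z,\qquad z_i=\frac{x_i}{X_e}f_e(X_e),\quad i\in\mathcal I_e, \tag{1}$$
where $z_i=0$ if $X_e=0$. The inflow $\lambda(t)\ge0$ is measurable and locally bounded. We regard it as a perturbation of a constant nominal inflow $\bar\lambda\ge0$, with $\lambda_i(t)=0$ whenever $\bar\lambda_i=0$.

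**Assumption 1.** The routing is outflow connected, i.e., a class with $o_j>0$ can be reached from every class. It is also inflow connected, i.e., $(I-R^T)^{-1}\bar\lambda>0$.

**Assumption 2.** Each $f_e$ is Lipschitz, with $f_e(0)=0$ and $f_e\le c_e$ for a capacity $c_e>0$. Moreover, $f_e'\ge\gamma(c_e-f_e)$ almost everywhere, for some $\gamma>0$.

Thus $f_e$ is non-decreasing and
$$c_e-f_e(r+r')\le\exp(-\gamma r')\,(c_e-f_e(r)),\qquad r,r'\ge0. \tag{2}$$
Examples are $c_e(1-\exp(-r))$ and $\min\{r,c_e\}$. The map $x\mapsto z$ is bounded and globally Lipschitz, so (1) has unique global solutions.

A *steady flow* is a vector $z^*\ge0$ such that
$$y^*=\bar\lambda+R^Tz^*,\qquad z_i^*=s_ey_i^*\quad(i\in\mathcal I_e),\qquad s_e=\frac{c_e}{\max\{c_e,Y_e\}},$$
where $Y_e=\sum_{i\in\mathcal I_e}y_i^*$. One exists by Brouwer's theorem. If $S$ is the diagonal matrix with entry $s_e$ for each $i\in\mathcal I_e$, then
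$$y^*=\sum_{n\ge0}(R^TS)^n\bar\lambda, \tag{3}$$
so $z^*>0$ by Assumption 1.

Link $e$ is *underloaded*, *critical* or *overloaded* according as $Y_e$ is below, equal to or above $c_e$. Put
$$g=y^*-z^*,\qquad \xi(t)=x(t)-gt,\qquad Z_e=\sum_{i\in\mathcal I_e}z_i^*,\qquad q_e=\frac1{s_e}-1.$$
Then $g_i=q_ez_i^*$ for $i\in\mathcal I_e$, and $Z_e=c_e$ unless $e$ is underloaded.

A *route* is a sequence of classes $i_1,\dots,i_n$ with positive weight
$$\omega=\bar\lambda_{i_1}R_{i_1i_2}\cdots R_{i_{n-1}i_n}o_{i_n}.$$
Along a route, let $\pi_j$ be the product of the factors $s_e$ of its first $j$ links, with $\pi_0=1$. In the steady flow, the fraction $\pi_n$ of the route's inflow is delivered, and the rest accumulates in the queues.

**Definition 1.** Let $d\ge1$ be an integer and $0<\ell<1$. A network, together with its nominal inflow, is of *type* $(d,\ell)$ if it satisfies Assumptions 1 and 2 and every route has $n\le d$ and $\pi_n\ge1-\ell$.

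## III. The Amplification Exponent

We begin with an estimate that holds at every load and limits the deviation $\xi$ to order $\sqrt t$. We then lower the exponent, and finally construct networks showing that little further improvement is possible.

### A. An iISS-Type Estimate Under Overload

Define $V(x)=\sum_e\big(H_e(x)+P_e(X_e)\big)$, where
$$H_e(x)=\sum_{i\in\mathcal I_e}x_i\log\frac{x_iZ_e}{X_ez_i^*},$$
and $P_e$ is the primitive of $\log(f_e/Z_e)$ on $\mathbb R_+$ with infimum zero. Such a primitive exists because $\log(f_e(r)/Z_e)\ge\log(1-\exp(-\gamma r))$, and the latter function is integrable. The function $V$ is continuous and non-negative.

**Proposition 1.** *Under Assumptions 1 and 2, the steady flow is unique. There is a constant $C$ such that every solution of (1) satisfies, for $0\le t_0\le t$,*
$$\int_{t_0}^t\|z-z^*\|^2\,\mathrm d\tau\le CJ,\qquad \|\xi(t)-\xi(t_0)\|\le C\sqrt{(t-t_0)J}, \tag{4}$$
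*where $J=V(x(t_0))+\int_{t_0}^t\|\lambda-\bar\lambda\|^2\,\mathrm d\tau$.*

*Proof.* Fix any steady flow and put $u_i=z_i/z_i^*$. Then $\partial V/\partial x_i=\log u_i$ when $x_i>0$. Since $\dot x_i\ge-Cx_i$, a class that is non-empty stays non-empty. The support of $x$ therefore changes finitely often, and the chain rule applies between the changes. Empty classes have no inflow or outflow at almost every such time.

Apply the identity
$$a\log u_i=D(a\|b)-D(a\|bu_i)+b(u_i-1)$$
to the terms of $\dot x_i\log u_i$, taking for $(a,b)$ the pairs $(\lambda_i,\bar\lambda_i)$, $(R_{ji}z_j,R_{ji}z_j^*)$ and $(z_i,z_i^*)$. Summing over $i$ gives
$$\dot V=\sum_iD(\lambda_i\|\bar\lambda_i)-\mathcal D+\sum_ig_i(u_i-1), \tag{5}$$
where
$$\mathcal D=\sum_iD(\lambda_i\|\bar\lambda_iu_i)+\sum_{j,i}R_{ji}z_j^*D(u_j\|u_i)+\sum_jo_jz_j^*D(u_j\|1).$$
The last sum in (5) equals $\sum_eq_e(f_e(X_e)-c_e)\le0$.

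Consider the quadratic form
$$Q(\eta)=\sum_i\bar\lambda_i\eta_i^2+\sum_{j,i}R_{ji}z_j^*(\eta_j-\eta_i)^2+\sum_jo_jz_j^*\eta_j^2.$$
By outflow connectivity, its last two sums already form a positive definite form. As $u$ is bounded, it follows that
$$\mathcal D\ge\|z-z^*\|^2/C. \tag{6}$$
Integrating (5) gives the first bound in (4). The second follows from the Cauchy–Schwarz inequality and
$$\dot\xi=\lambda-\bar\lambda-(I-R^T)(z-z^*).$$
For $\lambda=\bar\lambda$ and a fixed trajectory, $z-z^*$ can be square integrable for only one constant $z^*$. This proves uniqueness. ∎

### B. Upper Bound on the Exponent

Since $Q$ is positive definite, there is a constant $\Lambda>0$ such that
$$\sum_ig_i\eta_i^2\le\Lambda Q(\eta)\qquad\text{for all }\eta\in\mathbb R^{\mathcal I}. \tag{7}$$
Any such constant bounds the exponent, also when cycles in the routing make the routes arbitrarily long.

**Theorem 1.** *Let Assumptions 1 and 2 and (7) hold, and let $\lambda=\bar\lambda$. Then every solution of (1) satisfies*
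$$x(t)=gt+O(t^\alpha)\qquad\text{for every }\alpha>\max\Big\{0,\ \frac12-\frac1{2\Lambda}\Big\}.$$
*If $\Lambda<1$ and no link is critical, then $x(t)-gt$ converges.*

*Proof.* By Proposition 1, $x(t)/t\to g$ and $z-z^*$ is square integrable. Since $z$ is Lipschitz in time, Barbalat's lemma gives $\eta_i:=u_i-1\to0$. Consequently,
$$\mathcal D=\big(\tfrac12+o(1)\big)Q(\eta),\qquad \frac{X_e}{f_e(X_e)}=q_et+o(t).$$
A direct computation gives
$$H_e=\frac{X_e}{f_e(X_e)}\Big(\sum_{i\in\mathcal I_e}z_i^*D(u_i\|1)-D\big(f_e(X_e)\|Z_e\big)\Big). \tag{8}$$
Dropping the last term and using (6) and (7), we obtain
$$\sum_eH_e\le\frac t2\sum_ig_i\eta_i^2+o(t)\|\eta\|^2\le(\Lambda+o(1))\,t\mathcal D.$$

Next we bound $P_e(X_e)$ for large $t$.

- If $e$ is underloaded, then $X_e$ tends to $r_e=f_e^{-1}(Z_e)$, the minimizer of $P_e$. Near $r_e$, the derivative $f_e'$ is bounded away from zero. Hence $P_e\le|X_e-r_e|\,|\log(f_e(X_e)/Z_e)|\le C\mathcal D$.
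- Otherwise, (2) gives $P_e=\int_{X_e}^\infty|\log(f_e/c_e)|\,\mathrm dr\le C(c_e-f_e(X_e))$. If $e$ is overloaded, this is at most $C\exp(-t/C)$. If $e$ is critical, it is at most $C\sqrt{\mathcal D}\le\varepsilon t\mathcal D+C_\varepsilon/t$ for every $\varepsilon>0$.

Fix $0<\theta<\min\{1,1/\Lambda\}$. These bounds give $\theta V\le t\mathcal D+C/t$ for large $t$. Since $\dot V\le-\mathcal D$,
$$\frac{\mathrm d}{\mathrm dt}(t^\theta V)\le Ct^{\theta-2},$$
and so $V=O(t^{-\theta})$. By (4), $\xi$ changes by $O(t^{(1-\theta)/2})$ on $[t,2t]$. Summing over dyadic intervals proves the first claim.

If no link is critical, the term $C/t$ can be replaced by $C\exp(-t/C)$, and every $0<\theta<1/\Lambda$ is allowed. For $\Lambda<1$ we may take $\theta>1$, and the dyadic series converges. ∎

A disturbance of finite duration only changes the state from which the nominal dynamics restarts, so the theorem covers such disturbances too. We now express $\Lambda$ in terms of the routes.

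**Proposition 2.** *For a network of type $(d,\ell)$, inequality (7) holds with*
$$\Lambda=\frac{(d+1)\ell}{(1+\sqrt{1-\ell})^2}.$$

*Proof.* Along a route, let $\Delta_1,\dots,\Delta_{n+1}$ be the increments of the sequence $0,\eta_{i_1},\dots,\eta_{i_n},0$. The routing probabilities of all continuations from a given class sum to one. Hence (3) gives
$$\sum_ig_i\eta_i^2=\sum_{\rm routes}\omega\sum_{j=1}^n(\pi_{j-1}-\pi_j)\eta_{i_j}^2,\qquad Q(\eta)=\sum_{\rm routes}\omega\sum_{k=1}^{n+1}\pi_{k-1}\Delta_k^2.$$
It is therefore enough to treat one route.

Put $\sigma=1-\ell$ and $a=1/(1+\sqrt\sigma)$. The increments sum to zero, so
$$\eta_{i_j}=a\sum_{k\le j}\Delta_k-(1-a)\sum_{k>j}\Delta_k.$$
By the Cauchy–Schwarz inequality,
$$\eta_{i_j}^2\le(d+1)\Big(a^2\sum_{k\le j}\Delta_k^2+(1-a)^2\sum_{k>j}\Delta_k^2\Big).$$
Multiply by $\pi_{j-1}-\pi_j$ and sum over $j$. As $\pi_n\ge\sigma$, the coefficient of $\Delta_k^2$ is at most
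$$(d+1)\big[a^2(\pi_{k-1}-\sigma)+(1-a)^2(1-\pi_{k-1})\big]=(d+1)a^2\ell\,\pi_{k-1},$$
where we used $(1-a)^2=a^2\sigma$. ∎

### C. A Network That Amplifies Every Late Pulse

The next theorem shows that the polynomial growth allowed by Theorem 1 does occur.

**Theorem 2.** *Let $0<\ell<1$, $d\ell>4$ and*
$$0<\alpha_0<\frac{1-\ell}{2-\ell}\Big(1-\frac4{d\ell}\Big).$$
*There are a network of type $(d,\ell)$ with $f_e(r)=c_e(1-\exp(-r))$, a commodity, and constants $\alpha>\alpha_0$ and $C$ with the following property. Let $x$ be any solution with inflow $\bar\lambda$, and let $\mu>0$. Let $\tilde x$ be the solution with the same initial state when that commodity's inflow is raised by $\mu$ during $[T,T+1]$. For every sufficiently large $T$,*
$$\|\tilde x(t)-x(t)\|\ge\frac\mu C\Big(\frac tT\Big)^\alpha\qquad\text{for all }t\ge T+1.$$

*Proof.* *Step 1: the network.* Let $m=\lfloor(d-1)/2\rfloor$ and $n=2m+1$. Then $m\ge2$ and $n\le d\le2(m+1)$. Take a ring with node set $\mathbb Z_m$ and three parallel links from each node to the next. These form three lanes, labeled $+1$, $0$ and $-1$.

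For each node $k$ there are two commodities $(\pm,k)$, each with unit inflow. Commodity $(\pm,k)$ enters at node $k$, makes one lap in lane $\pm1$, takes one link in lane $0$, makes one lap in lane $\mp1$, and leaves. At hop $j$ it is thus in lane $\pm\chi_j$, where $\chi_j$ equals $1$, $0$ and $-1$ for $j\le m$, $j=m+1$ and $j\ge m+2$, respectively.

No commodity uses a link twice. Every link in lanes $\pm1$ carries one class for each hop $j\ne m+1$. Every link in lane $0$ carries two classes, one of each sign.

Choose $\ell'<\ell$ close to $\ell$ and a small $\varepsilon>0$. Set
$$q_{m+1}=q=\frac{\ell'}{1-\ell'},\qquad q_j=\varepsilon\ \ (j\ne m+1),\qquad \pi_j=\prod_{h\le j}\frac1{1+q_h}.$$
Give the links in lanes $\pm1$ the capacity $c=\sum_{1\le j\le n,\,j\ne m+1}\pi_j$, and those in lane $0$ the capacity $2\pi_{m+1}$. Then a class at hop $j$ has $z_i^*=\pi_j$ and $g_i=q_j\pi_j$, and all links are overloaded. For small $\varepsilon$, the network is of type $(d,\ell)$.

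*Step 2: the exponent.* For $\alpha>0$, define
$$b_{n+1}=0,\qquad b_j=\frac{b_{j+1}+\chi_j}{1+\alpha q_j},\qquad F(\alpha,\varepsilon)=\sum_{j=1}^n\chi_j\pi_jb_j.$$
These quantities extend continuously to $\varepsilon=0$. There, $b_j=-(n+1-j)$ for $j\ge m+2$, and $b_j=m+1-j-m/(1+\alpha q)$ for $j\le m$. In particular $b_1>0$, and
$$F(\alpha,0)=(2-\ell')\frac{m(m+1)}2-\frac{m^2}{1+\alpha q}.$$
This function is strictly increasing in $\alpha$ and vanishes at
$$\alpha=\frac{1-\ell'}{2-\ell'}\Big(1-\frac2{(m+1)\ell'}\Big), \tag{9}$$
which exceeds $\alpha_0$ when $\ell'$ is close to $\ell$. By the intermediate value theorem, we can fix a small $\varepsilon>0$ and an $\alpha>\alpha_0$ such that $F(\alpha,\varepsilon)=0$ and $b_1>0$.

*Step 3: a growing linear functional.* Let $\hat x_j$ be the total mass at hop $j$ of the commodities $(+,k)$ minus that of the commodities $(-,k)$. Define $\hat z_j$ in the same way from the outflows. Let $M$ be the mass in lane $+1$ minus the mass in lane $-1$.

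Put $L=\sum_jb_j\hat x_j$, and let $\nu(t)$ be the extra inflow of commodity $(+,0)$. Summation by parts gives
$$\dot L=b_1\nu+\sum_j(b_{j+1}-b_j)\hat z_j=b_1\nu+\sum_j(\alpha q_jb_j-\chi_j)\hat z_j.$$

Suppose that $t$ is large and $\|\xi\|/t$ is small, and write $\rho=\|\xi\|^2/t^2+\exp(-t/C)$. For a class $i\in\mathcal I_e$ at hop $j$, Taylor expansion of (1) yields
$$z_i=\pi_j+\frac1{q_jt}\Big(\xi_i-\frac{\pi_j}{c_e}\sum_{h\in\mathcal I_e}\xi_h\Big)+O(\rho). \tag{10}$$
Taking signed sums gives
$$q_j\hat z_j=\frac1t\Big(\hat x_j-\frac{\chi_j\pi_j}{c}M\Big)+O(\rho). \tag{11}$$
Also, $\sum_j\chi_j\hat z_j$ is the difference between the total outflows of lanes $+1$ and $-1$, which is exponentially small. The terms containing $M$ cancel because $F=0$. We are left with
$$\dot L=b_1\nu+\frac\alpha tL+O(\rho). \tag{12}$$

*Step 4: the remainder.* We claim that, for both $x$ and $\tilde x$,
$$\sup_{t\ge T}\|\xi(t)\|^2/t\to0\qquad\text{as }T\to\infty. \tag{13}$$
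For $x$ this follows from Theorem 1. For $\tilde x$, the deviation is $o(\sqrt T)$ on $[T,T+1]$, since $\tilde x(T)=x(T)$ and the velocity is bounded. Equations (2), (8) and (10) then show that $V(\tilde x(T+1))\to0$. Applying (4) with $t_0=T+1$ proves the claim.

Thus (12) holds on $[T,\infty)$ for both solutions, with remainders bounded by $\delta_T/t$, where $\delta_T\to0$. Subtract the two equations, multiply by $t^{-\alpha}$ and integrate from $T$. For $t\ge T+1$ and large $T$,
$$t^{-\alpha}\big(L(\tilde x(t))-L(x(t))\big)\ge b_1\mu(T+1)^{-\alpha}-\frac{2\delta_T}{\alpha}T^{-\alpha}\ge\frac{b_1\mu}2T^{-\alpha}.$$
Since $L$ is linear, the theorem follows. ∎

The mechanism is a positive feedback. If lane $0$ holds an excess of the $+$ commodities, it releases less of the $-$ commodities into lane $+1$. That lane then delivers still more of the $+$ commodities to lane $0$.

**Remark 1.** The amplification is visible in the aggregate link masses. If the values of $M$ for the two solutions differed by $o(t^\alpha)$, then (11) and $\dot{\hat x}_j=\hat z_{j-1}-\hat z_j$ would give the same for $\hat x_1,\dots,\hat x_n$ in turn. This contradicts the bound on $L$.

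Let $\alpha^*(d,\ell)$ be the infimum of the $\alpha>0$ such that, in every network of type $(d,\ell)$, every solution with inflow $\bar\lambda$ is $gt+O(t^\alpha)$.

**Corollary 1.** *For all $d\ge1$ and $0<\ell<1$,*
$$-\frac\ell2\ \le\ \alpha^*(d,\ell)-\max\Big\{0,\ \frac12-\frac2{d\ell}\Big\}\ \le\ \frac2d.$$
*Moreover, $\alpha^*(d,\ell)=0$ if $(d+4)\ell\le4$, and $\alpha^*(d,\ell)>0$ if $d\ell>4$.*

*Proof.* We have $(1+\sqrt{1-\ell})^2>4-3\ell$. If $(d+4)\ell\le4$, Proposition 2 therefore gives $\Lambda<1$, and $\alpha^*=0$ by Theorem 1. Otherwise $1/\ell<(d+4)/4$, and
$$\frac12-\frac1{2\Lambda}\le\frac12-\frac2{d\ell}+\frac2{d(d+1)\ell}+\frac3{2(d+1)}\le\frac12-\frac2{d\ell}+\frac2d.$$
This proves the upper bound. The lower bound is trivial when $d\ell\le4$. When $d\ell>4$, Theorem 2 gives
$$\alpha^*\ge\Big(1-\frac\ell{2-\ell}\Big)\Big(\frac12-\frac2{d\ell}\Big),$$
which is positive and at least $\frac12-\frac2{d\ell}-\frac\ell2$. ∎

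**Remark 2.** The square in the first bound of (4) cannot be replaced by any power $p\in[1,2)$. By Hölder's inequality, $z-z^*\in L^p$ would force $\xi=O(t^{1-1/p})$ under constant inflow. But for every fixed $\ell$ we have $\alpha^*(d,\ell)\to1/2$ as $d\to\infty$, because $\alpha^*(d,\ell)\ge\alpha^*(d,d^{-1/2})$ for large $d$.

## IV. Differential Inclusion Dynamics

The junction controllers in [1, Secs. IV and V-A] saturate more slowly than Assumption 2 requires, and they may offer service to empty links. We now show that $\sqrt t$ remains an upper bound for these controllers, and for proportionally fair allocation in general.

Partition the classes into groups $\mathcal I_v$ with total masses $X_v$. Each group has a compact convex set $\mathcal Z_v\subset\mathbb R_+^{\mathcal I_v}$ of service vectors. This set contains a strictly positive vector and is closed under decreasing coordinates within the orthant. Let $\mathcal Z=\prod_v\mathcal Z_v$. The dynamics is
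$$\dot x=\bar\lambda-(I-R^T)z,\qquad z_i=\varphi_v(X_v)\zeta_i\ \ (i\in\mathcal I_v),\qquad \zeta\in\operatorname*{arg\,max}_{\zeta'\in\mathcal Z}\sum_ix_i\log\zeta_i'. \tag{14}$$
A solution is a locally absolutely continuous $x\ge0$ that satisfies (14) almost everywhere with a measurable $\zeta$.

Suppose that $\mathcal Z_v$ is generated by the phases of junction $v$ and that $\varphi_v(r)=r/(r+\kappa)$. Then (14) covers the controller of [8], also with overlapping phases, and hence [1, Example 2]. With one group per link, a simplex for each service set and $\varphi_e=f_e/c_e$, it covers (1) with constant inflow.

**Theorem 3.** *Let Assumption 1 hold. Let each $\varphi_v$ be continuous and non-decreasing, with $r/(r+\kappa)\le\varphi_v(r)\le1$ for some $\kappa>0$. Then there is a vector $g\ge0$ such that every solution of (14) satisfies $x(t)=gt+O(\sqrt t)$.*

*Proof.* *Step 1: a steady flow.* For $y\ge0$, let $\Pi(y)$ minimize $\sum_iD(y_i\|\zeta_i)$ over $\zeta\in\mathcal Z$. Any minimizer is at most $y$ and has the same support as $y$, so it is unique by strict convexity.

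The map $\Pi$ is continuous. Indeed, let $y^k\to y$ and $\Pi(y^k)\to\zeta$. Lower semicontinuity of $D$ shows that $\zeta$ is at least as good for $y$ as every strictly positive competitor, and hence, by approximation, as every competitor.

Brouwer's theorem gives $z^*=\Pi(y^*)$ with $y^*=\bar\lambda+R^Tz^*$. By inflow connectivity, $z^*>0$. With $g=y^*-z^*\ge0$, the first-order optimality condition reads
$$\sum_ig_i(\zeta_i/z_i^*-1)\le0\qquad\text{for all }\zeta\in\mathcal Z. \tag{15}$$
Define
$$H_v(x)=\max_{\zeta\in\mathcal Z_v}\sum_{i\in\mathcal I_v}x_i\log\frac{\zeta_i}{z_i^*},\qquad \Psi_v(r)=\int_0^r\log\varphi_v,$$
and put $H=\sum_vH_v$ and $V=H+\sum_v\Psi_v(X_v)$. Each $H_v$ is non-negative and positively homogeneous. It is lower semicontinuous as a supremum of linear functions and upper semicontinuous by compactness. By (15), $H_v(g)=0$. Each $\Psi_v$ is finite, convex and non-increasing.

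*Step 2: dissipation.* As in [6], we use Dini derivatives to handle the boundary of the orthant. Let $B$ bound the entries of all vectors in $\mathcal Z$. The function $h(x)=\max_{\zeta\in\mathcal Z}\sum_ix_i\log(\zeta_i/B)$ differs from $H$ by a linear function.

On $[t,t+\tau]$, let $\bar\zeta\in\mathcal Z$ be the average of $\zeta$ and $\underline x_i$ the minimum of $x_i$. Then $0\le x_i(t)-\underline x_i\le\tau\bar\zeta_i$. Since $\bar\zeta_i\log(\bar\zeta_i/B)$ is bounded and all the logarithms are non-positive, Jensen's inequality gives
$$h(x(t))\ge\sum_i\underline x_i\log\frac{\bar\zeta_i}B-C\tau\ge\frac1\tau\int_t^{t+\tau}h(x(t'))\,\mathrm dt'-C\tau.$$
Hence the lower right Dini derivative of the continuous function $h(x(t))$ is at most $2C$ everywhere.

Such a bound also holds for $\Psi_v(X_v)$. Where $X_v>0$, its derivative is at most $C\varphi_v|\log\varphi_v|\le C$. Where $X_v=0$, it attains its maximum. Each term of $V(x(t))$ therefore becomes non-increasing after subtracting a multiple of $t$. In particular, upper bounds on $\dot V$ that hold almost everywhere may be integrated.

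All but countably many $t$ are two-sided limits of times $t'$ at which $x$ has the same support as at $t$. At such times $H(x(t'))\ge\sum_ix_i(t')\log(\zeta_i(t)/z_i^*)$, with equality at $t'=t$. With $u_i=z_i/z_i^*$, it follows that almost everywhere
$$\dot V=\sum_{i:\,x_i>0}\dot x_i\log u_i.$$
Empty classes have $\dot x_i=0$ almost everywhere and may be added to the sum. If such a class has $u_i=0$, all its inflows vanish, so the identity behind (5) still applies. Now (5), (6) and (15) give
$$\dot V\le-\|z-z^*\|^2/C. \tag{16}$$

*Step 3: a moving reference point.* Since $V$ need not be bounded below, we compare it with its minimum over a growing set. Let
$$E(t)=1+\|x(0)\|+2\int_0^t\|z-z^*\|\,\mathrm d\tau,$$
so that $\|x-gt\|\le E$. Put $G_v=\sum_{i\in\mathcal I_v}g_i$ and $r_v=G_vt+E$. Then $0\le r_v-X_v\le2E$.

Let $p_v$ minimize $H_v$ among non-negative unit vectors supported on $\mathcal I_v$, and let $m_v\ge0$ be the minimum. If $G_v>0$, then $m_v=0$, and we take $p_v$ proportional to $g$ on $\mathcal I_v$. Let $a_v$ be the largest minimizer of $m_va+\Psi_v(a)$ on $[0,r_v]$, and set $w=\sum_va_vp_v$. Since $a_v=r_v$ whenever $G_v>0$, we have $\|w-x\|\le CE$. Moreover,
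$$W:=V(x)-V(w)\ge0,\qquad V(w)=\sum_v\int_0^{r_v}\min\{0,m_v+\log\varphi_v\}.$$
From (16) and $|\log\varphi_v(r)|\le\kappa/r$ we obtain
$$\dot W\le-\frac{\dot E^2}C+\frac C{1+t}+\frac{C\dot E}E. \tag{17}$$

We also claim that
$$W\le CE\dot E. \tag{18}$$
If all $u_i\ge1/2$, then $(\log u_i)_i$ is a subgradient of the convex function $V$ at $x$. Hence $W\le\sum_i(x_i-w_i)\log u_i\le CE\dot E$. Otherwise $\dot E\ge1/C$, and it suffices to show that $W\le CE$. This follows from $H(w)\ge0$ and the bounds
$$H(x)\le\sum_i(x_i-g_it)\Big(\frac{\zeta_i}{z_i^*}-1\Big)\le CE,\qquad \Psi_v(X_v)-\Psi_v(a_v)\le\int_0^{2E}|\log\varphi_v|\le CE,$$
the first of which uses (15).

*Step 4: a weighted estimate.* Fix a small $\delta>0$. By (18), the term $\delta E^{\delta-1}\dot EW$ in the derivative of $E^\delta W$ is absorbed by half of the negative term coming from (17). Integrating and using $W\ge0$ and $E\ge1$ gives
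$$\int_0^tE^\delta\dot E^2\,\mathrm d\tau\le CE(t)^\delta+C\int_0^t\frac{E^\delta}{1+\tau}\,\mathrm d\tau,$$
where $C$ may now depend on $x(0)$.

Consider a time $t$ at which $E(t)/\sqrt{1+t}$ equals its running maximum. The right-hand side is then at most $CE(t)^\delta$. By the Cauchy–Schwarz inequality,
$$E(t)^{1+\delta/2}-E(0)^{1+\delta/2}\le C\sqrt t\,E(t)^{\delta/2}.$$
Thus $E(t)\le E(0)+C\sqrt t$ at all such times, so the running maximum is bounded. ∎

## V. Numerical Examples

The two examples below illustrate how tight the bounds are. All values are computed from formulas rather than by simulation.

### A. The Three-Lane Ring

Table I compares the exponent (9), in the limit $\ell'\to\ell$, with the upper bound from Theorem 1 and Proposition 2. The first row shows that six links and four commodities suffice for unbounded amplification. In the last row, every commodity delivers at least 98% of its inflow, and the exponent is nevertheless about $0.4$.

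**Table I.** Bounds on $\alpha^*(d,\ell)$, rounded outwards.

| $m$ | $d$ | $\ell$ | Lower bound | Upper bound |
|---|---|---|---|---|
| 2 | 5 | 0.8 | 0.027 | 0.282 |
| 19 | 39 | 0.2 | 0.222 | 0.276 |
| 499 | 999 | 0.02 | 0.395 | 0.402 |

### B. Two Junctions in Series

Consider the four-link network of [1, Sec. V-A], with $\kappa=1$ and constant inflows $\lambda_1=\lambda_2=0.51$. The variables $A=1+x_1+x_2$ and $B=1+x_3+x_4$ satisfy
$$\dot A=0.02+\frac1A,\qquad \dot B=\frac1B-\frac1A.$$
Hence $A\sim0.02t$ and $\frac{\mathrm d}{\mathrm dt}B^2=2-2B/A$. The latter identity first gives $B=O(\sqrt t)$ and then $B\sim\sqrt{2t}$. So $g_3=g_4=0$, and the order $\sqrt t$ in Theorem 3 is attained. Here the cause is slow saturation at a critically loaded junction. In Theorem 2, all links are overloaded and saturate exponentially fast.

## VI. Conclusions

In an overloaded multi-commodity flow network, a disturbance with finite integral can have an unbounded effect. For connected routing, constant nominal inflow and exponentially saturating flow functions, the worst-case exponent is $\max\{0,1/2-2/(d\ell)\}$, up to an error that vanishes for long routes and slight overload. For the proportionally fair dynamics of Theorem 3, the deviation from linear growth is at most of order $\sqrt t$, and this order is attained.

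We have not determined $\alpha^*(d,\ell)$ exactly for every finite $d$. It would also be of interest to know whether two commodities suffice for amplification, and how the exponent changes when the nominal inflow varies in time.

## References

[1] G. Nilsson and S. Coogan, "The strong integral input-to-state stability property in dynamical flow networks," arXiv:2111.09727, 2021.

[2] G. Como, "On resilient control of dynamical flow networks," *Annual Reviews in Control*, vol. 43, 2017.

[3] G. Nilsson, G. Como, and E. Lovisari, "On resilience of multicommodity dynamical flow networks," in *Proc. IEEE Conference on Decision and Control*, 2014.

[4] D. Sipione and G. Como, "On the stability of dynamical multi-commodity flow networks," arXiv:2508.17804, 2025.

[5] M. Bramson, "Convergence to equilibria for fluid models of head-of-the-line proportional processor sharing queueing networks," *Queueing Systems*, vol. 23, 1996.

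[6] L. Massoulié, "Structural properties of proportional fairness: Stability and insensitivity," *Annals of Applied Probability*, vol. 17, no. 3, pp. 809–839, 2007.

[7] M. Vlasiou, J. Zhang, and B. Zwart, "Insensitivity of proportional fairness in critically loaded bandwidth sharing networks," arXiv:1411.4841, 2014.

[8] G. Nilsson and G. Como, "Generalized proportional allocation policies for robust control of dynamical flow networks," arXiv:1907.02045, 2019.

[9] K. Khanin, D. Khmelev, A. Rybko, and A. Vladimirov, "Steady solutions for FIFO networks," *Moscow Mathematical Journal*, vol. 1, no. 3, pp. 407–419, 2001.

[10] R. Egorova, S. Borst, and B. Zwart, "Bandwidth-sharing networks in overload," *Performance Evaluation*, vol. 64, 2007.

[11] D. Shah and D. Wischik, "Fluid models of congestion collapse in overloaded switched networks," *Queueing Systems*, vol. 69, 2011.
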